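\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{lemma}{{\sc Lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Exact Minimax Rates for the Mean Function of Gridded Functional Data via Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} We determine, up to constant factors, the minimax risk in empirical norm for the mean function of Gaussian functional data on a regular grid, when the mean is a hierarchical composition of H\"older functions. The usual compositional exponent, which appears in the bound of Wang, Cao and Shang, is in general not minimax on a grid, even for independent errors. An inner layer of the composition sees only a few distinct grid values, so its complexity saturates, and the true risk can be smaller by a power of the sample size. The rate sometimes carries a logarithmic factor, and we identify exactly when. The result holds for any number $n\ge2$ of subjects, any grid size and any covariance spectrum. A single penalized estimator built from deep ReLU networks attains the rate without knowledge of the smoothness, the compositional structure or the covariance.

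\vspace{9pt}\noindent\textit{Key words and phrases:} Adaptive estimation; compositional model; functional data analysis; grid design; minimax rate; ReLU network.
\end{quotation}

\section{Introduction}

In imaging studies, each subject contributes a random function on $[0,1]^d$, and all subjects are recorded on one lattice of pixels or voxels. The measurements are independent across subjects and correlated within a subject. A basic task of functional data analysis (FDA) is to recover the mean function $f_0$ from $n$ subjects, each observed with noise at $N=m^d$ lattice points. To keep the rate from deteriorating with $d$, one often assumes that $f_0$ is a composition of functions of few variables and fits a deep neural network (DNN). This paper finds the best accuracy attainable under that assumption.

\subsection{Related literature}

For smooth univariate means, Cai and Yuan \cite{CY} obtained the minimax rates under common and under independent designs. For compositions, most of the theory concerns i.i.d.\ covariates \cite{BK,SH,KL}. Each layer $i$ then has an index $\theta_i$, twice its effective smoothness divided by its number of arguments. With $\theta=\min_i\theta_i$, networks attain the rate $n^{-\theta/(\theta+1)}$ up to logarithms. The logarithms have been removed for H\"older and additive models in \cite{LBS}, and for network least squares over Lipschitz and H\"older balls in \cite{OB} and \cite{Nagler}.

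Wang, Cao and Shang \cite{WCS} carried the compositional theory over to functional data on a grid. They assume that the largest eigenvalue of the normalized covariance matrix is $O(N^{-\varrho})$. Their main theorem bounds the squared empirical error of a sparse ReLU estimator by a multiple of
\begin{equation}\label{eq:old}
(nN^{\varrho})^{-\frac{\theta}{\theta+1}}\log^6(nN^{\varrho}).
\end{equation}
The architecture depends on $\theta$ and $\varrho$, and no lower bound is given. Yan, Yao and Zhou \cite{YYZ} observed that $\varrho>0$ is impossible for a fixed nonzero covariance function. For locations drawn independently for each subject, they established the rate $n^{-1}+(nN)^{-\theta/(\theta+1)}$ up to logarithms, and Li \cite{Li} extended this to generalized responses. These results do not cover a common grid.

The closest precedent for the phenomenon studied here comes from network analysis. Gao, Lu and Zhou \cite{GLZ} showed that an $m\times m$ matrix with entries $g(\xi_a,\xi_b)$, where $g$ is $\alpha$-H\"older and the $\xi_a$ are arbitrary and unknown, can be estimated at the minimax rate $m^{-2\alpha/(\alpha+1)}+m^{-1}\log m$. This is a two-layer composition on a two-dimensional grid, with no smoothness in the inner layer. Model selection under dependent Gaussian errors is treated for linear models in \cite{CDM}.

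\subsection{Our contributions}

We show that the minimax risk in empirical norm on the grid has the exact order
\begin{equation}\label{eq:rate}
\cR=\inf_{0<\delta\le1}\big\{\delta^2+\Lambda(H(\delta))\big\}.
\end{equation}
Here $n\Lambda(k)$ is the sum of the $k$ largest normalized noise eigenvalues, and $H(\delta)$ is an effective dimension, given explicitly in (\ref{eq:H}). The main contribution is the determination of $H$.

The earlier compositional rates correspond to the dimension $\delta^{-2/\theta}$. On a grid, a function in layer $i$ is evaluated at no more than $M_i$ points, and $M_i$ can be as small as $N^{1/d}$. The contribution of the layer typically passes through three stages as $\delta$ decreases. It grows like $\delta^{-2/\theta_i}$, then stays at $M_i$, and then grows again logarithmically. The length of the middle stage is set by the smoothness of the \emph{outer} layers. As far as we know, this rate is new already for independent errors.

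In the setting of (\ref{eq:old}), with $0\le\varrho\le1$ and $\nu=nN^\varrho$, our result gives the bound
\begin{equation}\label{eq:simple}
\max_{i}\ \min\Big\{\nu^{-\frac{\theta_i}{\theta_i+1}},\ \frac{M_i\log\nu}{\nu}\Big\}.
\end{equation}
This always improves (\ref{eq:old}) by the factor $\log^6\nu$, and it can improve it by a power of $\nu$. Our estimator differs from that of \cite{WCS}. It combines ReLU networks through product gates, and its penalty is computed from the difference of two subjects. It has no tuning parameter, and adaptation costs only a constant factor.

Section \ref{sec:net} defines the networks and the function class, and Section \ref{sec:model} gives the model and the estimator. The main results and two examples are in Section \ref{sec:main}. Section \ref{sec:disc} discusses limitations, and Section \ref{sec:supp} contains the proofs.

\section{ReLU Networks and Compositional Functions}\label{sec:net}

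Let $\cX=\{1/m,2/m,\dots,1\}^d=\{\bX_1,\dots,\bX_N\}$, where $m\ge2$. Write $\langle f,g\rangle_N=N^{-1}\sum_jf(\bX_j)g(\bX_j)$, and let $\|\cdot\|_N$ be the associated norm.

Let $\sigma(x)=\max(x,0)$, applied coordinatewise. A \emph{quantized network} is a function
\[
F=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0 ,
\]
where $A_l:\R^{p_l}\to\R^{p_{l+1}}$ is affine, $p_0=d$, $p_{L+1}=1$, and all weights and biases lie in $\{0,\pm\frac12,\pm1\}$. Similar weight sets are used in \cite{Bek}. The size of $F$ is $\sum_l(p_l+1)p_{l+1}$, which counts zero parameters too.

A \emph{gate} of order $p\in\{0,\dots,d\}$ is a function on $\cX$ of the form $T(\bx)=\prod_{|S|=p}T_S(\bx_S)$. The product runs over subsets of $\{1,\dots,d\}$, and each $T_S$ is an arbitrary real table indexed by the coordinates in $S$. The size of the gate is its number of entries, $\binom dpm^p$. Our network classes are
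\[
\cF_k=\Big\{\sum_{a=1}^AT_aF_a:\ A\ge0,\ \ \sum_{a=1}^A\big(\mathrm{size}(T_a)+\mathrm{size}(F_a)\big)\le k\Big\},\qquad k=1,2,\dots
\]
They are nested, closed under multiplication by real numbers, and satisfy $\cF_k-\cF_k\subset\cF_{2k}$. A gate of order zero is a constant, so with such gates alone one obtains ordinary ReLU networks.

Following \cite{SH,WCS}, let $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ consist of the functions
\[
f=g_q\circ\dots\circ g_0,\qquad g_i:\R^{d_i}\to\R^{d_{i+1}},\quad d_0=d,\quad d_{q+1}=1,
\]
in which each component of $g_i$ depends on at most $t_i$ arguments, $1\le t_i\le d_i$, and has $\beta_i$-H\"older norm at most $K$. The $\beta$-H\"older norm is the sum of the sup-norms of the derivatives of order at most $r=\lceil\beta\rceil-1$ and the $(\beta-r)$-H\"older seminorms of the derivatives of order $r$. In \cite{SH,WCS} the components are defined on cubes. By Whitney's extension theorem, this changes only the value of $K$. Put
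\[
B_i=\prod_{l=i+1}^q(\beta_l\wedge1),\qquad \beta_i^*=\beta_iB_i,\qquad\theta_i=2\beta_i^*/t_i .
\]

\section{Functional Data Model and Estimator}\label{sec:model}

We observe
\[
Y_{ij}=f_0(\bX_j)+\eta_i(\bX_j)+\tau(\bX_j)\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N,
\]
where $n\ge2$. The $\eta_i$ are independent centered Gaussian processes with covariance function $G$. The $\varepsilon_{ij}$ are independent standard normal variables, independent of the $\eta_i$. We allow $G$ to vanish or to depend on $N$, and write $\mathbf C_N=[G(\bX_j,\bX_{j'})/N]_{j,j'}$.

Regard $Y_i=(Y_{ij})_j$ as a function on $\cX$, and set
\[
\overline Y=\frac1n\sum_{i=1}^nY_i,\qquad Z=\overline Y-f_0,\qquad W=\frac{Y_1-Y_2}{\sqrt{2n}} .
\]
The vector $W$ is observable and has the same distribution as $Z$. Define the seminorms
\[
\|z\|_{(k)}=\sup\{\langle z,u\rangle_N:\ u\in\cF_{2k},\ \|u\|_N\le1\}.
\]
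The DNN estimator $\widehat f$ comes from any measurable pair $(\widehat k,\widehat f)$ that minimizes
\begin{equation}\label{eq:est}
\|\overline Y-f\|_N^2+72\|W\|_{(k)}^2\qquad\text{over }k\ge1,\ f\in\cF_k,
\end{equation}
to within $\langle W,1\rangle_N^2$. This tolerance is almost surely positive, so such a pair exists. The penalty measures how well networks of size $2k$ fit pure noise, in the spirit of Rademacher and resampling penalties \cite{Kol,Arlot}.

Expanding the squares in (\ref{eq:est}) shows that, for every $k$ and $f\in\cF_k$,
\begin{equation}\label{eq:basic}
\|\widehat f-f_0\|_N^2\le\|f-f_0\|_N^2+2\langle Z,\widehat f-f\rangle_N+72\|W\|_{(k)}^2-72\|W\|_{(\widehat k)}^2+\langle W,1\rangle_N^2 .
\end{equation}

\section{Main Results: The Minimax Rate on a Grid}\label{sec:main}

Logarithms are natural, and $\log_+x=\max(\log x,0)$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$. In the examples they may also depend on the quantities held fixed there. We use the following assumptions.

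\begin{description}
\item[(A1)] $f_0\in\cG$.
\item[(A2)] $0<\tau(\bx)\le\tau_0$ on $\cX$, where $\tau_0\le K$.
\item[(A3)] $\mathbf C_N$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$, where $\lambda_1\le K$.
\item[(A4)] $t_i\le d$ and $d_i\ge t_it_{i+1}\cdots t_q$ for $i=1,\dots,q$.
\end{description}

Assumptions (A1)--(A3) hold in the setting of \cite{WCS}, and no decay of the eigenvalues is required. Assumption (A4) is used only for lower bounds. It says that no component has more arguments than $f_0$ has, and that the layers have room for a full tree of components, as in the hierarchical composition model of \cite{KL}.

The noise enters the rate through
\[
\mu_j=\lambda_j+\frac{\tau_0^2}{N},\qquad\Lambda(k)=\frac1n\sum_{j\le\lceil k\rceil\wedge N}\mu_j\quad(k\ge1).
\]
Since $\mu_j$ is nonincreasing, $\Lambda(Ck)\lesssim\Lambda(k)$. To describe the function class, let $P_{-1}=1$ and
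\[
P_i=t_0\cdots t_i,\qquad D_i=P_i\wedge d,\qquad M_i=m^{D_i},\qquad\gamma_i=1\vee\min\{\beta_l:\ M_l>M_i\},
\]
with $\min\emptyset=\infty$. A component in layer $i$ is connected to at most $D_i$ coordinates, so it is evaluated at no more than $M_i$ points.

For $k\ge1$ put $V_i(k)=k\wedge M_i$, with one exception. Call layer $i$ \emph{critical} if $P_i-t_i<d<P_i$. Only the first layer with $P_i>d$ can be critical. For a critical layer, let $b=d-P_i+t_i$, write $t_i=s_1+\dots+s_b$ with positive integers that differ by at most one, and put
\begin{equation}\label{eq:V}
V_i(k)=\prod_{j=1}^b\min\big\{k^{s_j/t_i},\ m^{s_j(P_{i-1}-1)+1}\big\}.
\end{equation}
This is at most $k\wedge M_i$, with equality when $b$ divides $t_i$. In all cases, $V_i(k)$ measures how many of $k$ equal cells the arguments of a component can occupy.

With $k_i=k_i(\delta)=\delta^{-2/\theta_i}$, the effective dimension is
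\begin{equation}\label{eq:H}
H(\delta)=M_q\wedge\max_{0\le i\le q}H_i(\delta),\qquad H_i(\delta)=V_i(k_i)+M_i\log_+\frac{k_i^{1/\gamma_i}}{M_i}.
\end{equation}
Note that $1\le H_i\le k_i$. Let $\cR$ be given by (\ref{eq:rate}), so that $\Lambda(1)\le\cR\lesssim1$.

\begin{theorem}\label{thm:upper}
Under Assumptions (A1)--(A3), for every $x>0$, with probability at least $1-14e^{-x}$,
\[
\|\widehat f-f_0\|_N^2\le C\{\cR+x\Lambda(1)\}.
\]
In particular, $\E\|\widehat f-f_0\|_N^2\le C\cR$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (A4). Fix $n$, $m$, $\tau_0$ and $\lambda_1,\dots,\lambda_N$, and let $\mathcal P$ be the set of all $(f_0,G,\tau)$ satisfying (A1)--(A3) with these values. Then
\[
\inf_{\check f}\ \sup_{\mathcal P}\ \E\|\check f-f_0\|_N^2\ge c\,\cR ,
\]
where the infimum is over all estimators, including those that know $G$ and $\tau$.
\end{theorem}

The first corollary makes the comparison with (\ref{eq:old}).

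\begin{corollary}\label{cor:simple}
Assume (A1)--(A3) and $\lambda_1\le KN^{-\varrho}$ with $0\le\varrho\le1$, and let $\nu=nN^\varrho$. With probability at least $1-1/\nu$, $\|\widehat f-f_0\|_N^2$ is at most $C$ times (\ref{eq:simple}). If only gates of order zero are allowed, so that $\widehat f$ is an ordinary ReLU network, the same holds with the additional term $C\nu^{-1}\log^3\nu$.
\end{corollary}

The restriction $\varrho\le1$ is not made in \cite{WCS}, but it cannot simply be dropped. The kernel $G=0$ satisfies the eigenvalue condition for every $\varrho$, while even a constant mean cannot be estimated with squared error of smaller order than $\tau_0^2/(nN)$.

The second corollary concerns the error between the grid points. For this loss, a grid design does not escape the curse of dimensionality.

\begin{corollary}\label{cor:L2}
In the setting of Theorem \ref{thm:lower}, with $\underline\beta=\min_i\beta_i^*$,
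\[
\inf_{\check f}\ \sup_{\mathcal P}\ \E\|\check f-f_0\|_{L^2([0,1]^d)}^2\asymp\cR+N^{-2\underline\beta/d}.
\]
\end{corollary}

For a fixed continuous kernel $G\ne0$ and large $N$, both $\lambda_1$ and the trace of $\mathbf C_N$ are of order one. Then $\cR\asymp n^{-1}$, which $\overline Y$ already attains in empirical norm. The structure of $H$ matters in the regime of rates faster than $n^{-1}$ that \cite{WCS} emphasizes. Both examples below lie in that regime.

\subsection{Example 1}

Let $d\ge2$, $\mathbf d=(d,d,1,1)$ and $\mathbf t=(1,d,1)$. Take $\beta_2\ge d/2$, $\beta_1=d\beta_2$ and $\beta_0\le\beta_2$. This class contains the generalized additive functions $h(\sum_af_a(x_a))$ with $\beta_0$-smooth $f_a$ and a $\beta_2$-smooth link $h$. Here $(M_0,M_1,M_2)=(m,N,N)$ and $\gamma_0=\beta_2$, so
\[
H(\delta)\asymp N\wedge\Big\{(\delta^{-1/\beta_0}\wedge m)+m\log_+\frac{\delta^{-1/(\beta_0\beta_2)}}{m}+\delta^{-1/\beta_2}\Big\}.
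\]
Keep $n$ and $\tau_0$ fixed and let $\lambda_1=O(1/N)$, which includes independent errors. Then $\Lambda(k)\asymp k/N$ for $k\le N$. Writing $\zeta=(d-1)/2$ and balancing the two terms in (\ref{eq:rate}), we obtain
\[
\cR\asymp\begin{cases}
N^{-1+1/d}\log N,&\beta_0<\zeta/\beta_2,\\
N^{-1+1/d},&\zeta/\beta_2\le\beta_0\le\zeta,\\
N^{-2\beta_0/(2\beta_0+1)},&\zeta\le\beta_0\le\beta_2 .
\end{cases}
\]
The exponent in (\ref{eq:old}) is $2\beta_0/(2\beta_0+1)$, so it is minimax only in the third case. For $d=3$, $\beta_0=1/2$ and $\beta_2=2$, the minimax rate is $N^{-2/3}$, whereas (\ref{eq:old}) gives $N^{-1/2}\log^6N$.

\subsection{Example 2}

For $0<\varrho<1$, consider the long-range kernel $G(\bx,\bx')=(1+m^2|\bx-\bx'|_2^2)^{-\varrho d/2}$. It is the mixture of the kernels $\exp(-sm^2|\bx-\bx'|_2^2)$ when $s$ has the Gamma$(\varrho d/2,1)$ distribution. The normalized matrix of each such kernel has trace one and row sums $O((1+s^{-d/2})/N)$. The sum of the $k$ largest eigenvalues is a convex function of a symmetric matrix. Hence, for $k\le N$,
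\[
\sum_{j\le k}\lambda_j\lesssim\int_0^\infty s^{\varrho d/2-1}e^{-s}\min\Big\{1,\frac kN(1+s^{-d/2})\Big\}\,ds\lesssim\Big(\frac kN\Big)^{\varrho}.
\]
Since $G\gtrsim N^{-\varrho}$ everywhere, $\lambda_1\asymp N^{-\varrho}$. Thus $\varrho$ is the parameter in (\ref{eq:old}), and $\Lambda(k)\lesssim k^\varrho/\nu$. The argument for Corollary \ref{cor:simple} now gives
\[
\cR\lesssim\max_i\ \min\Big\{\nu^{-\frac{\theta_i}{\theta_i+\varrho}},\ \frac{(M_i\log\nu)^\varrho}{\nu}\Big\}.
\]
The first term has the form familiar from regression with long memory \cite{YWang}. The second is the effect of the grid.

\section{Discussion}\label{sec:disc}

On a grid, the difficulty of a compositional model depends on how many distinct inputs each layer receives, as well as on its smoothness and number of arguments. Formula (\ref{eq:H}) accounts for this up to constants, and one network estimator adapts to all of these quantities.

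The results have several limits. Like those of \cite{SH,WCS}, they concern near-minimizers of a nonconvex criterion, and we make no claim about computation. Theorem \ref{thm:lower} takes the worst case over covariances with a given spectrum, so a particular covariance may permit a faster rate. Without (A4) we prove only the upper bound. Finally, we do not know whether least squares over standard ReLU classes, without gates, attains $\cR$ in every regime.

\section{Supplementary Material}\label{sec:supp}

\subsection{Geometry of the grid}

For $E\subset\R^t$, let $\cN_l(E)$ be the least number of cubes of side $2^{-l}$ that cover $E$. The first two lemmas explain the role of $V_i$. In both, $t=t_i$ and $p=P_{i-1}$.

\begin{lemma}\label{lem:cells}
Let $u=(u_1,\dots,u_t):\cX\to[-C,C]^t$, where $u_j$ depends only on a set $S_j$ of at most $p$ coordinates. Then $\cN_l(u(\cX))\lesssim V_i(2^{lt})$ for all $l\ge0$.
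\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,t\}$ write $S_I=\bigcup_{j\in I}S_j$. The vector $(u_j)_{j\in I}$ takes at most $m^{|S_I|}$ values, so
\begin{equation}\label{eq:cut}
\cN_l(u(\cX))\lesssim2^{l(t-|I|)}m^{|S_I|}.
\end{equation}
The empty set and the full set give the bound $2^{lt}\wedge M_i$. This suffices unless the layer is critical.

In the critical case, write $2^l=m^{p-1+v}$ and $a=\lfloor t/b\rfloor$. Then
\[
\log_mV_i(2^{lt})=t(p-1)+\sum_{j=1}^b\min(s_jv,1),\qquad s_j\in\{a,a+1\}.
\]
If $v\le1/(a+1)$ or $v\ge1/a$, then $V_i(2^{lt})=2^{lt}\wedge M_i$ and we are done. Otherwise put $\alpha=1-av\ge0$ and $\alpha'=a\{(a+1)v-1\}\in[0,1]$. For integers $s\ge1$ and $e\le1$,
\begin{equation}\label{eq:dual}
\min(sv,e)\le\alpha s+\alpha'e .
\end{equation}
For $e\le0$ this follows from $e\le\alpha'e$. For $e=1$ there is equality at $s=a$ and $s=a+1$, and concavity of the left side gives the other integers.

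Join $j$ and $j'$ when $S_j\cap S_{j'}\ne\emptyset$. Each connected component $\Gamma$ of this graph satisfies $e_\Gamma:=|S_\Gamma|-|\Gamma|(p-1)\le1$, and $\sum_\Gamma e_\Gamma\le d-t(p-1)=b$. Let $I$ be the union of the components with $e_\Gamma<|\Gamma|v$. By (\ref{eq:dual}), the base-$m$ logarithm of the right side of (\ref{eq:cut}) is
\[
t(p-1)+\sum_\Gamma\min(|\Gamma|v,e_\Gamma)\le t(p-1)+\alpha t+\alpha'b .
\]
By the equality case of (\ref{eq:dual}), the last expression equals $\log_mV_i(2^{lt})$.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose $t\le d$. There is a linear map $\Psi:\R^d\to\R^t$, with entries in $[0,1]$ and at most $p$ nonzero entries in each row, that has the following properties.
\begin{enumerate}
\item[(i)] For every cube $Q$ of side $h\le1$, the proportion of $\bx\in\cX$ with $\Psi\bx\in Q$ is at most $C/V_i(h^{-t})$.
\item[(ii)] If layer $i$ is not critical, then $\Psi\bx$ depends only on $(x_1,\dots,x_{D_i})$. Distinct grid values of this vector have images at distance at least $cM_i^{-1/t}$.
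\end{enumerate}
\end{lemma}

\begin{proof}
We first treat an arbitrary number $D\ge t$ of coordinates. Put $e=D/t-1$. For $j\le t$, let $E_j$ be the set of $l\in\{1,\dots,D-t\}$ such that the intervals $(l-1,l)$ and $((j-1)e,je)$ intersect. Define
\[
(\Psi\bx)_j=x_j+\sum_{l\in E_j}\alpha_{jl}x_{t+l},
\]
where the $\alpha_{jl}$ are independent and uniform on $[0,1]$.

Let $z/m$ be the difference of two distinct points of $\{1/m,\dots,1\}^D$, and put $z'=(z_{t+l})_l$. If $z'=0$, the images are at least $1/m$ apart. Otherwise let $R$ be the support of $z'$. Comparing lengths of intervals shows that at least $|R|/e$ of the sets $E_j$ meet $R$. For these $j$, the sums $\sum_{l\in E_j}\alpha_{jl}z_{t+l}$ are independent and uniform modulo one. For $c\le1/2$, the probability that all of them lie within $cm^{-e}$ of an integer is at most $2c\,m^{-|R|}$. At most $(2m)^{|R|}$ vectors $z'$ have support $R$, so the union of these events has probability at most $2c\,4^D$. For small $c$, some choice of the $\alpha_{jl}$ therefore separates all images by $cm^{-e-1}=cm^{-D/t}$. A cube of side $h$ then receives a proportion $O(\max(h^t,m^{-D}))$ of the points.

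Each row has at most $p$ nonzero entries, that is, $|E_j|\le p-1$, in each of three cases:
\begin{itemize}
\item $D=tp$, because $e=p-1$ is an integer;
\item $D\le t(p-1)$, because $e\le p-2$;
\item $D=t(p-1)+1$, because $e=p-2+1/t$ and every $je$ is a multiple of $1/t$.
\end{itemize}
For a noncritical layer, $D=D_i$ falls under the first or second case. For a critical layer, $t\le d<tp$ gives $p\ge2$. Split the $d$ coordinates into $b$ blocks of sizes $s_j(p-1)+1$. Apply the third case to block $j$ with $s_j$ rows, and stack the maps. The proportions multiply across blocks, which gives (i) by (\ref{eq:V}).
\end{proof}

\subsection{Approximation by networks}

We describe quantized networks as programs. A \emph{program} acts on a bounded number of real registers. An instruction overwrites one register by an affine combination of the registers with coefficients in $\{0,\pm\frac12,\pm1\}$, or by $\sigma$ of such a combination. If each register $y$ is stored as the pair $(\sigma(y),\sigma(-y))$, an instruction becomes one layer of bounded width. A program of length $T\ge1$ is therefore a quantized network of size $O(T)$. Multiplication by $2^{\pm s}$ takes $O(s)$ instructions. Multiplication by a bounded integer, a maximum, and a median of boundedly many registers each take $O(1)$.

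The next lemma charges a constant for each occupied cell. It uses three known devices: bounded corrections to Taylor coefficients \cite{KT}, level-order indexing of a tree \cite{Jac}, and a median of shifted copies \cite{Lu,Nagler}.

\begin{lemma}\label{lem:holder}
Let $g:\R^t\to\R$ have $\beta$-H\"older norm at most $K$, let $E\subset[-C,C]^t$ be nonempty, and let $J\ge0$ be an integer. There is a program of length $O(\sum_{l=0}^J\cN_l(E)+(J+1)^3)$ that computes $g$ on $E$ with error $O(2^{-J\beta})$.
\end{lemma}

\begin{proof}
After a fixed dyadic affine change of variables, we may assume $E\subset[0,1/2]^t$. Put $J'=\lceil J(\beta\vee1)\rceil+1$. Let $\kappa$ be the largest power of $1/2$ with $(2t+1)\kappa\le1$, and let $R=2^{J'}/\kappa$.

\emph{Step 1: digits.} Suppose that $y\in[0,1)$ and that $2^{J'}y$ has fractional part at most $1-\kappa$. Repeat the following $J'$ times:
\[
e\leftarrow\sigma\big(1+R(y-\tfrac12)\big)-\sigma\big(R(y-\tfrac12)\big),\qquad y\leftarrow2y-e .
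\]
At each step, either $y\ge1/2$ or $y\le1/2-1/R$. The successive values of $e$ are thus the first $J'$ binary digits, and the cost is $O(J'^2)$. For a digit $e$ and $|z|\le B$, we have $ez=\sigma(z-B(1-e))-\sigma(-z-B(1-e))$. Hence a bounded register can be multiplied exactly by a register with value in $2^{-J'}\mathbb Z\cap[0,1)$, again at cost $O(J'^2)$.

\emph{Step 2: rounding.} For $\bx\in E$ and $s=0,\dots,2t$, put $\bx^{(s)}=2^{-J'}\lfloor2^{J'}\bx+s\kappa\rfloor$, coordinatewise. Step 1 computes $\bx^{(s)}$ unless some coordinate of $2^{J'}\bx+s\kappa$ has fractional part in $(1-\kappa,1)$. Each coordinate excludes at most one $s$, so at least $t+1$ of the $2t+1$ roundings are computed correctly. Moreover, $|g(\bx^{(s)})-g(\bx)|\lesssim2^{-J\beta}$. It therefore suffices to approximate $g$ on the set $E'$ of all rounded points, and then take the median of the $2t+1$ outputs. Call a half-open dyadic cube \emph{occupied} if it meets $E'$. For $l\le J$, the number $U_l$ of occupied cubes of side $2^{-l}$ is $O(\cN_l(E))$.

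\emph{Step 3: polynomials.} Let $Q$ be an occupied cube of side $2^{-l}$, with lower corner $\bx_Q$ and parent $Q'$. Let $T_Q$ be the Taylor polynomial of $g$ at $\bx_Q$ of degree $\lceil\beta\rceil-1$. Define recursively
\[
\pi_Q(\bx)=\pi_{Q'}(\bx)+2^{-\lceil l\beta\rceil}\sum_{|\alpha|<\beta}c_{Q,\alpha}\{2^l(\bx-\bx_Q)\}^\alpha ,
\]
with $\pi_{Q'}=0$ when $l=0$. The integers $c_{Q,\alpha}$ are obtained by rounding the coefficients of $T_Q-\pi_{Q'}$ in this scaled basis. Then $|\pi_Q-T_Q|\lesssim2^{-l\beta}$ on $Q$, and hence $|\pi_Q-g|\lesssim2^{-l\beta}$ on $Q$, with constants independent of $l$. Applying this to $Q'$ gives $|T_Q-\pi_{Q'}|\lesssim2^{-l\beta}$ on $Q$. By equivalence of norms on polynomials of bounded degree, $|c_{Q,\alpha}|\le C$.

\emph{Step 4: retrieval.} Given bounded integers $c_1,\dots,c_U$, the partial sum $z\mapsto c_1+\dots+c_z$ on $\{1,\dots,U\}$ can be computed in $O(U)$ instructions. Start from $y=0$ and, for $a=1,\dots,U$, execute
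\[
y\leftarrow y+c_a\{\sigma(z)-\sigma(z-1)\},\qquad z\leftarrow z-1 .
\]
Give the unit cube rank one. A child of an occupied cube of rank $z$ gets the key $2^t(z-1)+a$, where $a\in\{1,\dots,2^t\}$ is determined by the next binary digit of each coordinate. Rank the occupied cubes of level $l$ in the order of their keys. The map from key to rank is a partial sum of zeros and ones, and costs $O(U_{l-1})$. The map from rank to $c_{Q,\alpha}$ is a partial sum of bounded differences, and costs $O(U_l)$.

For $\bx\in E'$, run through $l=0,\dots,J$, keeping only the current rank, the local coordinates $2^l(\bx-\bx_Q)$ and the value $\pi_Q(\bx)$. By Step 1, the remaining arithmetic is exact and costs $O(J'^2)$ per level. The final value is within $O(2^{-J\beta})$ of $g(\bx)$.
\end{proof}

Define $\Xi_i(k)=\sum_{l\ge0:\,2^{lt_i}\le k}V_i(2^{lt_i})$. Then
\begin{equation}\label{eq:Xi}
\Xi_i(k)\lesssim(k\wedge M_i)+M_i\log_+(k/M_i),\qquad\text{and}\qquad\Xi_i(k)\le2V_i(k)\ \text{ if }V_i(k)<M_i .
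\end{equation}
The first bound follows from $V_i(k)\le k\wedge M_i$. For the second, some factor of $V_i$ has not reached its cap at $k$, so each term of the sum is at least twice the preceding one.

Fix a representation of $f_0$. It assigns to each component of layer $i$ a set of at most $D_i$ input coordinates connected to it. A map $u:\cX\to\R^{d_{i+1}}$ is \emph{admissible} for layer $i$ if it is bounded by a constant and each $u_j$ depends only on the set assigned to component $j$. The identity map is admissible for layer $-1$.

\begin{lemma}\label{lem:comp}
Let $0\le a\le a'\le q$ and $0<w\le1$, and let $u$ be admissible for layer $a-1$. There is a program of length
\[
O\Big(\sum_{i=a}^{a'}\Xi_i(k_i(w))+\log^3(e/w)\Big)
\]
that turns $u$ into a map which is admissible for layer $a'$ and is uniformly within $O(w^{1/B_{a'}})$ of $g_{a'}\circ\dots\circ g_a\circ u$.
\end{lemma}

\begin{proof}
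Proceed layer by layer. For each component of $g_i$, apply Lemma \ref{lem:holder} to the set $E$ of values that its already computed arguments take on $\cX$, with the largest $J$ such that $2^{Jt_i}\le k_i(w)$. The output is admissible, and Lemma \ref{lem:cells} gives the stated length. Since $2^{-J\beta_i}\asymp w^{1/B_i}$, the error $\Delta_i$ after layer $i$ satisfies $\Delta_i\lesssim w^{1/B_i}+\Delta_{i-1}^{\beta_i\wedge1}$, with $\Delta_{a-1}=0$. As $B_{i-1}=(\beta_i\wedge1)B_i$, induction gives $\Delta_i\lesssim w^{1/B_i}$.
\end{proof}

In the next lemma the inner layers are computed only coarsely, and the gates correct the resulting error. This produces the exponent $1/\gamma_i$ in (\ref{eq:H}).

\begin{lemma}\label{lem:approx}
For $f_0\in\cG$ and $0<\delta\le1$, there are $k\lesssim H(\delta)$ and $f\in\cF_k$ with $\max_\cX|f-f_0|\lesssim\delta$.
\end{lemma}

\begin{proof}
Write $H=H(\delta)$. On $\cX$, the function $f_0$ is itself a gate of order $D_q$, which settles the case $H=M_q$. Assume $H<M_q$, so that $H=\max_iH_i$. Since $V_q(k_q)<M_q$, we have $k_q^{1/t_q}\le V_q(k_q)\le H$, and hence $\log^3(e/\delta)\lesssim H$.

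Let $r<q$ be the last index with $M_r\le H$, or $r=-1$ if there is none. Put $\gamma=1\vee\min_{l>r}\beta_l$ and $w=\delta^{1/\gamma}$. For $i>r$ we have $V_i(k_i)\le H<M_i$. For $i\le r$ we have $\gamma_i\le\gamma$ and $k_i(w)=k_i(\delta)^{1/\gamma}$, and the layer is not critical because $M_i<N$. Thus (\ref{eq:Xi}) gives
\begin{equation}\label{eq:costs}
\Xi_i(k_i(\delta))\lesssim H\quad(i>r),\qquad\qquad\Xi_i(k_i(w))\lesssim H\quad(i\le r).
\end{equation}
If $r=-1$ or $\gamma=1$, Lemma \ref{lem:comp} applied to all layers completes the proof.

Otherwise $\beta_l\ge\gamma>1$ for all $l>r$. Then $B_r=1$, and by the chain rule $\Phi=g_q\circ\dots\circ g_{r+1}$ has bounded $\gamma$-H\"older norm. Let $u=g_r\circ\dots\circ g_0$, and let $h\in(w/2,w]$ be a power of $1/2$. By Lemma \ref{lem:comp} and (\ref{eq:costs}), a program of length $O(H)$ computes an admissible $\widetilde u$ such that $z=(u-\widetilde u)/h$ is bounded on $\cX$.

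Let $\ell_0,\dots,\ell_s$ be the Lagrange polynomials for the nodes $0,\dots,s$, where $s=\lceil\gamma\rceil-1$. Tensor-product interpolation reproduces the Taylor polynomial of $\Phi$ at $\widetilde u(\bx)$. Therefore, uniformly on $\cX$,
\[
f_0(\bx)=\Phi\big(\widetilde u(\bx)+hz(\bx)\big)=\sum_{\mathbf a\in\{0,\dots,s\}^{d_{r+1}}}\Phi\big(\widetilde u(\bx)+h\mathbf a\big)\prod_j\ell_{a_j}\big(z_j(\bx)\big)+O(h^\gamma),
\]
and $h^\gamma\le\delta$. Each $z_j$ depends on at most $D_r$ coordinates. Each product is therefore a bounded gate of order $D_r$, of size $O(M_r)=O(H)$. Each map $\widetilde u+h\mathbf a$ is admissible and has a program of length $O(H)$. By Lemma \ref{lem:comp} for layers $r+1,\dots,q$ and (\ref{eq:costs}), $\Phi(\widetilde u+h\mathbf a)$ is within $O(\delta)$ of a quantized network of size $O(H)$. The sum has a bounded number of terms, so the lemma follows.
\end{proof}

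\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:simple}}

We use four standard results.
\begin{description}
\item[(F1)] Given $s\ge p$ real polynomials of degree at most $D$ in $p$ variables, the vector recording which of them are nonnegative takes at most $2(2esD/p)^p$ values \cite[Theorem 8.3]{AB}.
\item[(F2)] In a class of sets of VC dimension $V$, a subfamily whose pairwise symmetric differences have probability at least $\alpha$, under any probability measure, has at most $e(V+1)(2e/\alpha)^V$ members \cite{Hau}.
\item[(F3)] The expected supremum of a centered Gaussian process is at most a universal constant times $\int_0^\infty\sqrt{\log\cN(\alpha)}\,d\alpha$, where $\cN(\alpha)$ is the packing number in the canonical metric \cite[Chapter 13]{BLM}.
\item[(F4)] A $v$-Lipschitz function of a standard Gaussian vector exceeds its mean by $vs$ with probability at most $e^{-s^2/2}$ \cite[Theorem 5.6]{BLM}.
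\end{description}

\begin{lemma}\label{lem:width}
The numbers $a_k=\E\|Z\|_{(k)}$ satisfy $a_k^2\lesssim\Lambda(k)$.
\end{lemma}

\begin{proof}
There are at most $2^s$ architectures of size at most $s$, and hence at most $10^s$ quantized networks. So in $\cF_{2k}$ there are at most $C^k$ choices of the networks and the gate orders. For each choice, the function values are polynomials of degree at most $2^d$ in at most $2k$ table entries.

Let $U$ be the set of unit vectors in $\cF_{2k}$, which we may assume is nonempty. If the half-spaces $\{z:\langle z,u\rangle_N\ge0\}$, $u\in U$, shatter $s\ge2k$ points, then (F1) gives $2^s\le C^k(Cs/k)^{2k}$. Their VC dimension is therefore $O(k)$. Under the standard Gaussian measure, the symmetric difference of the half-spaces of $u$ and $u'$ has probability $\mathrm{angle}(u,u')/\pi\ge\|u-u'\|_N/\pi$. By (F2), the $\alpha$-packing number of $U$ is at most $(C/\alpha)^{Ck}$ for $\alpha\le2$.

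By Weyl's inequality, the $j$th eigenvalue of the covariance operator of $Z$ with respect to $\langle\cdot,\cdot\rangle_N$ is at most $\mu_j/n$. Write $Z=Z'+Z''$, where $Z'$ is the projection on the first $k\wedge N$ eigenvectors. Then $\E\|Z'\|_N^2\le\Lambda(k)$. Also $\mathrm{Var}\langle Z'',u\rangle_N\le k^{-1}\Lambda(k)\|u\|_N^2$ for all $u$, so (F3) gives $\E\|Z''\|_{(k)}\lesssim\Lambda(k)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:oracle}
With probability at least $1-14e^{-x}$, for all $k$ and all $f\in\cF_k$,
\[
\|\widehat f-f_0\|_N^2\le3\|f-f_0\|_N^2+C\{\Lambda(k)+x\Lambda(1)\}.
\]
\end{lemma}

\begin{proof}
Put $v=\Lambda(1)^{1/2}$ and $y=v(3/2+\sqrt{2x})$. The variables $\|Z\|_{(k)}$ are nondecreasing in $k$, and each is a $v$-Lipschitz function of a standard Gaussian vector. To avoid a union bound over $k$, group the indices as $I_j=\{k:(j-1)v\le a_k<jv\}$, $j\ge1$.

For nonempty $I_j$, the infimum and the supremum of $\|Z\|_{(k)}$ over $I_j$ are $v$-Lipschitz, and by monotonicity their means lie in $[(j-1)v,jv]$. Apply (F4) with $s=j/2+\sqrt{2x}$ to the lower tail of the first and the upper tail of the second. Outside an event of probability at most $2\sum_je^{-j^2/8-x}\le6e^{-x}$,
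\[
\big|\|Z\|_{(k)}-a_k\big|\le v+v(j/2+\sqrt{2x})\le a_k/2+y\qquad\text{for all }j\text{ and }k\in I_j .
\]
The same holds for $W$, and $|\langle W,1\rangle_N|\le y$ with probability at least $1-2e^{-x}$. On the intersection of these events, for all $k$,
\[
\|Z\|_{(k)}\le3\|W\|_{(k)}+4y,\qquad\|W\|_{(k)}\le3a_k/2+y .
\]
Let $f\in\cF_k$ and $k'=k\vee\widehat k$. Since $\widehat f-f\in\cF_{2k'}$,
\begin{align*}
2\langle Z,\widehat f-f\rangle_N&\le\tfrac14\|\widehat f-f\|_N^2+4\|Z\|_{(k')}^2\\
&\le\tfrac12\|\widehat f-f_0\|_N^2+\tfrac12\|f-f_0\|_N^2+72\|W\|_{(k)}^2+72\|W\|_{(\widehat k)}^2+128y^2 .
\end{align*}
Substituting in (\ref{eq:basic}) gives $\|\widehat f-f_0\|_N^2\le3\|f-f_0\|_N^2+288\|W\|_{(k)}^2+258y^2$. Lemma \ref{lem:width} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Insert the approximation of Lemma \ref{lem:approx} into Lemma \ref{lem:oracle}, use $\Lambda(CH)\lesssim\Lambda(H)$, and minimize over $\delta$. Integrating the tail and using $\Lambda(1)\le\cR$ gives the bound in expectation.
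\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
Here $\Lambda(k)\lesssim k/\nu$. Let $\delta^2$ be the quantity (\ref{eq:simple}). Then $\delta^2\in[1/\nu,1]$ and $\delta^2\gtrsim\nu^{-1}\log\nu$. For each $i$, either $k_i\le\nu\delta^2$ or $M_i\log\nu\le\nu\delta^2$. In both cases,
\[
H_i\le(k_i\wedge M_i)+M_i\log_+(k_i/M_i)\lesssim\nu\delta^2 .
\]
Thus $\cR\lesssim\delta^2$, and we take $x=\log(14\nu)$ in Theorem \ref{thm:upper}.

With gates of order zero only, Lemmas \ref{lem:width} and \ref{lem:oracle} hold with the same proofs. By Lemma \ref{lem:comp} and (\ref{eq:Xi}), a quantized network of size $O(\nu\delta^2+\log^3\nu)$ approximates $f_0$ on $\cX$ to within $O(\delta)$. This gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By (A4), we may arrange the components in a full tree, in which each component of layer $i\ge1$ has its own $t_i$ children. We use three facts about this arrangement.

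First, a linear function with bounded coefficients can be smoothly cut off outside a bounded set. So a component of layer $i$ can output any linear form with bounded coefficients in at most $P_i$ coordinates. In particular, the map $\Psi$ of Lemma \ref{lem:spread} can be supplied as the argument of a component of layer $i$.

Second, as in the lower bound of \cite{SH}, a component of layer $l$ can apply the \emph{power map} $y\mapsto y^{\beta_l\wedge1}$ on $[0,1]$. The power maps of all layers after layer $i$ compose to $y\mapsto y^{B_i}$.

Third, it suffices to bound all H\"older norms by some constant. Indeed, replace $g_i$ by $c_ig_i(\cdot/c_{i-1})$, where $c_{-1}=1$ and $c_0,\dots,c_q$ are successively chosen small. This brings the norms below $K$ and multiplies the composition by $c_q$.

\begin{lemma}\label{lem:cube}
Assume (A4), and let $0<\delta\le1$. There are finitely many functions $\phi_a:\cX\to[0,\delta]$ with disjoint supports such that
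\[
\max_a\|\phi_a\|_N^2\lesssim\delta^2/H(\delta),\qquad\sum_a\|\phi_a\|_N^2\gtrsim\delta^2,
\]
and every sum $\sum_a\omega_a\phi_a$ with $\omega_a\in\{0,1\}$ agrees on $\cX$ with a member of $\cG$.
\end{lemma}

\begin{proof}
It suffices to construct such a family with $H$ replaced by each of the two terms of each $H_i$.

\emph{The term $V_i(k_i)$.} Let $h=k_i^{-1/t_i}$, so that $h^{\beta_i}=\delta^{1/B_i}$, and take $\Psi$ from Lemma \ref{lem:spread}. Partition $\R^{t_i}$ into cubes of side $h$, and classify them by their integer indices modulo three. One class $\mathcal Q$ receives a proportion at least $3^{-t_i}$ of the points $\Psi\bx$, $\bx\in\cX$. For $Q\in\mathcal Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and supported in the concentric cube of side $2h$.

These supports are disjoint, so $h^{\beta_i}\sum_Q\omega_Q\chi_Q$ has bounded $\beta_i$-H\"older norm. Use it in layer $i$, with argument $\Psi\bx$, and use power maps afterwards. The result is $\sum_Q\omega_Q\phi_Q$, where $\phi_Q(\bx)=\delta\chi_Q(\Psi\bx)^{B_i}$. Lemma \ref{lem:spread}(i) gives $\|\phi_Q\|_N^2\lesssim\delta^2/V_i(k_i)$, and $\sum_Q\|\phi_Q\|_N^2\ge3^{-t_i}\delta^2$. Discard the $\phi_Q$ that vanish on $\cX$.

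\emph{The term $M_i\ell$, where $\ell=\log_+(k_i^{1/\gamma_i}/M_i)>0$.} In this case $\gamma_i<\infty$, so $M_i<M_q$. Hence $D_i<d$, layer $i$ is not critical, and $V_i(k_i)=M_i$. If $V_q(k_q)=M_q$, the first construction already proves the lemma. Otherwise $k_q^{1/t_q}\le N$, and so $\ell\lesssim\log m$.

Let $j>i$ be the first layer with $M_j>M_i$; then $t_j\ge2$. Let $l\ge j$ be the first layer from $j$ onward with $1\vee\beta_l=\gamma_i$; then $\beta_j,\dots,\beta_{l-1}>1$. Put
\[
B'=\prod_{i<s<j}(\beta_s\wedge1),\qquad w=\delta^{1/\beta_l^*},\qquad b=\Big\lfloor\min\Big\{\frac{B'\beta_i\,\ell}{t_i\log4},\ \frac m4\Big\}\Big\rfloor .
\]
If $b=0$, then $\ell\lesssim1$ and the first construction suffices. Otherwise $b\asymp\ell$. Since $B_i\gamma_i=B'\beta_l^*$, we have $w^{1/B'}=(M_ie^\ell)^{-\beta_i/t_i}$. Consequently,
\begin{equation}\label{eq:room}
(w4^b)^{1/B'}\le M_i^{-\beta_i/t_i}\le1 .
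\end{equation}

Write $z=(x_1,\dots,x_{D_i})$, which takes $M_i$ values on the grid. Choose arbitrary bits $\omega_{z,r}$, $0\le r<b$, and encode them as $J(z)=\sum_r\omega_{z,r}2^r$. By (\ref{eq:room}), the numbers $\{wbJ(z)\}^{1/B'}$ lie in $[0,M_i^{-\beta_i/t_i}]$. By Lemma \ref{lem:spread}(ii), a sum of disjoint bumps of bounded $\beta_i$-H\"older norm takes these values at the points $\Psi\bx$. Use it in layer $i$. Power maps then deliver $wbJ(z)$ to layer $j$, while a second branch delivers $x_d$.

The outer layers now decode the bits. Let $\chi:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $e_r(J)$ be the coefficient of $2^r$ in the binary expansion of $J$. The function
\[
g(y)=w^{\beta_l}\sum_{J=0}^{2^b-1}\sum_{r=0}^{b-1}e_r(J)\,\chi(y/w-bJ-r)
\]
has bounded $\beta_l$-H\"older norm. Form $wbJ(z)+wbx_d$ in layer $j$, pass it on unchanged, and apply $g$ in layer $l$. If $l=j$, both operations are done by one component. The norms stay bounded because $wb\le1$. After the remaining power maps, the output on $\cX$ is
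\[
\sum_{z',r}\omega_{z',r}\,\phi_{z',r}(\bx),\qquad\phi_{z',r}(\bx)=\delta\,1\{z=z'\}\,\chi(bx_d-r)^{B_l}.
\]
These $M_ib$ functions have disjoint supports. Since $b\le m/4$, each has squared norm of order $\delta^2/(M_ib)$.
\end{proof}

We now match these functions to the spectrum and apply Assouad's method. Put $\delta^2=1\wedge(\cR/2)\asymp\cR$ and $k=\lceil H(\delta)\rceil\le N$. The definition of $\cR$ gives $\Lambda(k)\ge\cR/2\ge\delta^2$. Take the functions of Lemma \ref{lem:cube}, and call $\|\phi_a\|_N^2$ the mass of $\phi_a$. The total mass $A$ satisfies $c\delta^2\le A\le\delta^2$, and each mass is $O(A/k)$.

Let $\pi_j=\mu_j/(n\Lambda(k))$ for $j\le k$. These numbers sum to one. Those with $\pi_j\ge1/(2k)$ form an initial segment and sum to at least $1/2$. Put the $\phi_a$ successively into groups $j=1,2,\dots$, closing group $j$ as soon as its mass reaches $2A\pi_j$. All the functions are used up within that initial segment. Let $\psi_j$ be the sum of the functions in the $j$th nonempty group. The $\psi_j$ are orthogonal, $\sum_j\|\psi_j\|_N^2=A$, and
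\begin{equation}\label{eq:groups}
\|\psi_j\|_N^2\le2A\pi_j+CA/k\lesssim A\pi_j\le\mu_j/n .
\end{equation}

Complete $e_j=\psi_j/\|\psi_j\|_N$ to an orthonormal basis $e_1,\dots,e_N$, and extend its members continuously to $[0,1]^d$. Take $G(\bx,\bx')=\sum_j\lambda_je_j(\bx)e_j(\bx')$ and $\tau\equiv\tau_0$, which satisfy (A2) and (A3). Let $f_0\in\cG$ agree on $\cX$ with $\sum_j\omega_j\psi_j$, where the $\omega_j$ are independent fair bits.

The statistic $\overline Y$ is sufficient. Given $\omega$, its coordinates $\langle\overline Y,e_j\rangle_N$ are independent and normal with variances $\mu_j/n$. Their means are $\omega_j\|\psi_j\|_N$ for the nonempty groups and zero otherwise. The Bayes risk is thus a sum of Bayes risks of one-dimensional two-point problems. By (\ref{eq:groups}), the two means in each problem differ by a bounded number of standard deviations, so the $j$th risk is at least $c\|\psi_j\|_N^2$. The minimax risk is therefore at least $cA\gtrsim\cR$. \qed

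\subsection{Proof of Corollary \ref{cor:L2}}

The number $\underline\beta$ equals $\min_i\beta_i$ if all $\beta_i\ge1$, and equals $\prod_i(\beta_i\wedge1)$ otherwise. In both cases, members of $\cG$ have bounded $\underline\beta$-H\"older norm. Let $s=m\wedge\lceil\underline\beta\rceil$. For $u:\cX\to\R$, define $Iu$ on the cell $\bX_j-[0,1/m)^d$ as the tensor-product polynomial interpolating $u$ on a fixed block of $s^d$ adjacent grid points that contains $\bX_j$. The operator $I$ is linear. Equivalence of norms on polynomials and Taylor's theorem give
\[
\|Iu\|_{L^2}\asymp\|u\|_N,\qquad\|If_0-f_0\|_{L^2}\lesssim m^{-\underline\beta}.
\]
By Theorem \ref{thm:upper}, $I\widehat f$ attains the claimed rate.

Let $\cR_2$ be the minimax $L^2$ risk. Given an estimator $\check f$, let $Iu$ be its orthogonal projection on the range of $I$. Then
\[
\|u-f_0\|_N\lesssim\|\check f-If_0\|_{L^2}\lesssim\|\check f-f_0\|_{L^2}+m^{-\underline\beta},
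\]
so Theorem \ref{thm:lower} gives $\cR\lesssim\cR_2+m^{-2\underline\beta}$. Finally, choose $i$ with $\beta_i^*=\underline\beta$. Use $m^{-\beta_i}\sum_{a\in\mathbb Z}\chi(mx_1-a)$ in layer $i$, with $\chi$ as in the proof of Lemma \ref{lem:cube}, and use power maps afterwards. A constant multiple of the result lies in $\cG$, vanishes on $\cX$, and has $L^2$ norm of order $m^{-\underline\beta}$. The data cannot distinguish it from zero, so $\cR_2\gtrsim m^{-2\underline\beta}$. The two inequalities together prove the lower bound. \qed

\end{document}
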